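# A Short Proof of the Joint Source-Channel Empirical Coordination Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes an i.i.d. source non-causally and acts through a memoryless channel, while a decoder acts on the past channel outputs. For finite alphabets, Le Treust characterized the joint empirical distributions that the two devices can produce. We give a short proof of this theorem, with deterministic codes, the same cardinality bound, and equality allowed in the information constraint. The achievability argument drives one codebook with independent uniform indices and lets it generate an artificial source. Shannon's random coding lemma provides the decoder. The same lemma shows that the artificial source has almost full entropy, so that the true source can replace it. No covering lemma, binning or typicality lemma is used, and neither the first block nor the case of equality needs a separate argument. The characterization for a causal decoder follows.

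## I. Introduction

In a network without a central controller, a transmitted signal has two roles. It is an action, which should suit the present state of the environment. It is also a message, which tells another device how to act later. The simplest model of this conflict has a source $U$, a channel from $X$ to $Y$, and a decoder whose action $V$ depends on past outputs only. Le Treust [1, Theorem III.1] proved that a target distribution compatible with the source and the channel is achievable exactly when some auxiliary variable $W$ satisfies $I(U;V,W)\le I(W;Y|V)$.

The framework of empirical coordination is developed in [2]. For a perfect channel, the problem was solved by Gossner, Hernández and Neyman [3] when the decoder also sees the past source, and by Cuff and Zhao [4] when it does not. For noisy channels, the closest works besides [1] are the achievability theorem of Larrousse, Lasaulce and Bloch [5] and the converse of Larrousse, Lasaulce and Wigger [6]. Other observation structures are studied in [7].

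The achievability proofs in [1], [5] and [6] share one architecture. A lossy source code describes the next block, and a Gel'fand–Pinsker code [8] carries this description over the current block. The most compact version we know is [6, App. B], written for a distortion criterion. It uses two codebooks with two rates, the covering lemma twice, the conditional typicality lemma and the packing lemma. This architecture needs a strict inequality, so the case of equality must be handled afterwards.

In this paper, we reverse the construction. Instead of searching for codewords that fit the source, we choose codewords at random and generate a source that fits them. What must then be checked is that this artificial source has nearly the entropy of the true one. This holds if it reveals the chosen codewords, which is again a channel decoding problem. There is a single rate, and it lies *below both sides* of the information constraint. Equality therefore causes no difficulty.

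The ingredients are known.

- The codebook is the block-Markov array of Cover and El Gamal [9], and reading its indices from last to first is backward decoding [10]. We also recall a backward selection of chained indices in [7], but have not rechecked this.
- Designing a source code by imitating the source is the "fake process" idea of Linde and Gray [11]. Channel codes serve as source codes in [12].
- Shamai and Verdú [13] showed that the output of a good channel code is nearly i.i.d. in normalized divergence. Polyanskiy and Verdú [14] drew the consequences for Lipschitz functions. We use Marton's inequality [15] for this step.
- Our converse is that of [1] and [6], written as a telescoping sum of entropies [17].

The contribution is the achievability argument that combines these ideas.

Sec. II gives the model. Sec. III states the theorem and compares the proofs. Sec. IV treats causal decoding and Sec. V concludes. The proofs are in App. A–E.

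## II. System model

The alphabets $\mathcal U,\mathcal X,\mathcal Y,\mathcal V$ are finite. Logarithms are natural, $\|p-q\|=\frac12\sum_a|p(a)-q(a)|$, and $p^{\times n}$ denotes a product distribution. We write $U_i^j=(U_i,\dots,U_j)$ and $U^j=U_1^j$. The source $U^n$ has law $P^{\times n}$, and the channel $T(y|x)$ is memoryless.

**Definition II.1.** A code of length $n$ with strictly causal decoder consists of maps $f:\mathcal U^n\to\mathcal X^n$ and $g_i:\mathcal Y^{i-1}\to\mathcal V$, for $1\le i\le n$. It produces $X^n=f(U^n)$ and $V_i=g_i(Y^{i-1})$, abbreviated $V^n=g(Y^n)$. Its empirical distribution $\hat Q_n=\operatorname{emp}(U^n,X^n,Y^n,V^n)$ gives to each $(u,x,y,v)$ the fraction of times at which it occurs.

**Definition II.2.** A distribution $Q(u,x,y,v)$ is achievable if, for every $\varepsilon>0$ and every sufficiently large $n$, some code of length $n$ satisfies $\Pr(\|\hat Q_n-Q\|>\varepsilon)\le\varepsilon$.

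The distance is at most $1$. With Markov's inequality, this makes achievability equivalent to
$$
e_n:=\min_{f,g}\ \mathbb E\|\hat Q_n-Q\|\longrightarrow 0. \tag{1}
$$

Besides the basic rules for entropy and the weak law of large numbers, we use three textbook facts.

- *Fano's inequality.* If $M$ takes $N$ values and a function of $Z$ equals $M$ with probability $1-\eta$, then $H(M|Z)\le\log2+\eta\log N$.
- *Pinsker's inequality.* $\|p-q\|\le\sqrt{D(p\|q)/2}$.
- *Carathéodory's theorem.* In an affine space of dimension $d$, the convex hull of a compact set is compact, and each of its points is a convex combination of at most $d+1$ points of the set.

## III. Main result

### A. Characterization of the achievable distributions

**Theorem III.1 (Strictly causal decoding [1]).** *In the model of Sec. II, $Q(u,x,y,v)$ is achievable if and only if both conditions below hold.*

*1) It factorizes as*
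$$
Q(u,x,y,v)=P(u)\,Q(x,v|u)\,T(y|x). \tag{2}
$$

*2) It has an extension*
$$
P(u)\,Q(x,v|u)\,Q(w|u,x,v)\,T(y|x), \tag{3}
$$
*with $|\mathcal W|\le|\mathcal U\times\mathcal X\times\mathcal V|+1$, such that*
$$
I(W;Y|V)-I(U;V,W)\ge0. \tag{4}
$$

These extensions form a compact set, so condition 2) says that the maximum of the left side of (4) is nonnegative, as it is written in [1].

App. A derives the factorization and App. B proves achievability. App. C proves the converse inequality for each code. App. D passes to the limit and bounds $|\mathcal W|$.

*Proof ideas:*

- Take a square array of codewords $(\mathbf V(l),\mathbf W(l,m))$, at a rate just below $I(U;V,W)$. Block $b$ uses the entry $(M_{b-1},M_b)$, where the indices are independent and uniform. This entry generates an artificial source and a channel input.
- Each row is a good code for the channel to $Y$. The decoder therefore learns $M_b$ in time to play $\mathbf V(M_b)$ in the next block.
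- Each column is a good code for the channel to $U$. The artificial source therefore carries almost all the entropy of the indices, which brings its entropy per letter close to $H(U)$.
- For a fixed decoder, the loss of the best channel input is a Lipschitz function of the source sequence. Its mean is thus almost the same for the true source as for the artificial one.

### B. Comparison with the previous proofs

| Task | Proof in [1] | Present proof |
|---|---|---|
| Decoding | Packing lemma | Lemma 1 on the rows |
| Matching the source | Two covering steps, with binning | Lemma 1 on the columns, Fano, Lemma 2 |
| Joint statistics | Typicality of the selected codewords | Law of large numbers |
| First block | Separate channel code | Same as the other blocks |
| Equality in (4) | Concavity theorem and perturbation | No separate argument |
| Zero capacity | Separate code | No separate argument |

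The first three entries for [1] also describe [5] and [6]. Lemmas 1 and 2 are proved in App. B, in one paragraph each.

**Remark III.2 (Scope).** Our encoder is defined by a minimization, and we make no claim about its complexity. The Lipschitz property uses the fact that the channel law does not depend on the source. This holds in Theorem III.1, but not for the state-dependent channels of [5] and [6], which we do not treat.

## IV. Causal decoding

A causal decoder also sees the current output, so that $V_i=g_i(Y^i)$. The rest of the model is unchanged.

**Theorem IV.1 (Causal decoding [1, Theorem V.1]).** *The distribution $Q(u,x,y,v)$ is achievable with a causal decoder if and only if it is the marginal of a distribution*
$$
P(u)\,Q(x,w_1,w_2|u)\,T(y|x)\,Q(v|y,w_2), \tag{5}
$$
*with $|\mathcal W_1|,|\mathcal W_2|\le|\mathcal U\times\mathcal X\times\mathcal Y\times\mathcal V|+2$, such that*
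$$
I(W_1;Y|W_2)-I(U;W_1,W_2)\ge0. \tag{6}
$$

The factorization $P(u)Q(x|u)T(y|x)Q(v|u,x,y)$, listed separately in [1], follows from (5). App. E reduces this theorem to the strictly causal case by letting the decoder choose a map from $\mathcal Y$ to $\mathcal V$, in the manner of Shannon strategies [18].

## V. Conclusion

The two sides of the information constraint are the decoding thresholds of the rows and of the columns of one random array. Decoding the rows makes the actions strictly causal, and decoding the columns makes the simulated source almost i.i.d. A rate below both thresholds proves achievability on the whole region, boundary included.

## Appendix A. Decomposition of the distribution for Theorem III.1

Let $Q$ be achievable and, for each $n$, take a code attaining $e_n$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put
$$
W_i=(Y^{i-1},U_{i+1}^n),\qquad W=(J,W_J). \tag{7}
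$$
The variable $U_J$ has law $P$. Given $(J,U^n,X^n,Y^{J-1})$, which determines $(U_J,X_J,W,V_J)$, the output $Y_J$ has law $T(\cdot|X_J)$. Hence the law of $(U_J,X_J,W,Y_J,V_J)$ has the form (3).

The law of $(U_J,X_J,Y_J,V_J)$ is $\bar Q_n=\mathbb E\hat Q_n$, and $\|\bar Q_n-Q\|\le e_n\to0$. The identities $\bar Q_n(u)=P(u)$ and $\bar Q_n(u,x,y,v)=\bar Q_n(u,x,v)T(y|x)$ pass to the limit and give (2).

## Appendix B. Achievability proof of Theorem III.1

Let $Q$ be a distribution (3) satisfying (4), with any finite $\mathcal W$. Fix an integer $B\ge2$ and set
$$
R=I(U;V,W),\qquad r=(1-1/B)R,\qquad N=\lceil e^{kr}\rceil,\qquad n=kB.
$$
By (4), either $r=0$, or $r$ is strictly below both $I(U;V,W)$ and $I(W;Y|V)$. The notation $o(\cdot)$ refers to $k\to\infty$ with $B$ fixed. Lemmas 1 and 2 are stated and proved at the end of this appendix.

**Random codebook.** Draw $\mathbf V(1),\dots,\mathbf V(N)$ independently from $Q_V^{\times k}$. Given these, draw the words $\mathbf W(l,m)$, for $1\le l,m\le N$, independently from $Q_{W|V}^{\times k}(\cdot|\mathbf V(l))$. The entry in row $l$ and column $m$ is $(\mathbf V(l),\mathbf W(l,m))$.

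**Artificial source.** Let $M_0,\dots,M_B$ be uniform on $\{1,\dots,N\}$, independent of each other and of the array. Let $\Omega$ consist of the array and $M_0$. Concatenate the entries $(M_{b-1},M_b)$, for $b=1,\dots,B$, to obtain $(\tilde V^n,\tilde W^n)$.

Given all these variables, draw the pairs $(\tilde U_i,\tilde X_i)$ independently from $Q(u,x|\tilde V_i,\tilde W_i)$. Pass $\tilde X^n$ through the channel to obtain $\tilde Y^n$. By (3), each block, taken on its own, consists of $k$ i.i.d. letters with law $Q(u,x,w,y,v)$.

**The rows give a decoder.** Condition on $M_{b-1}$. The row $M_{b-1}$, the index $M_b$ and block $b$ of $\tilde Y^n$ are then distributed as in Lemma 1, with $(S,A,Z)=(V,W,Y)$.

Define a strictly causal decoder $g_\Omega$ as follows. It starts from $\hat M_0=M_0$. During block $b$ it plays $\mathbf V(\hat M_{b-1})$. At the end of the block, it obtains $\hat M_b$ by applying the rule of Lemma 1 to row $\hat M_{b-1}$ and the outputs just received.

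On input $\tilde Y^n$, the first wrong index occurs in any given block with probability $o(1)$. Thus $g_\Omega(\tilde Y^n)=\tilde V^n$ with probability $1-o(1)$. The law of large numbers in each of the $B$ blocks gives
$$
\mathbb E\big\|\operatorname{emp}\big(\tilde U^n,\tilde X^n,\tilde Y^n,g_\Omega(\tilde Y^n)\big)-Q\big\|=o(1). \tag{8}
$$

**The columns give the entropy.** Condition instead on $M_b$. The entries of column $M_b$ are independent with law $Q_{VW}^{\times k}$, and $M_{b-1}$ selects one of them uniformly. Apply Lemma 1 with $S$ constant, $A=(V,W)$ and $Z=U$. It recovers $M_{b-1}$ from the array, $M_b$ and $\tilde U^n$, with error probability $o(1)$. By the chain rule and Fano's inequality,
$$
H(M_1^B|\tilde U^n,\Omega)\le H(M_B)+\sum_{b=2}^BH(M_{b-1}|M_b,\tilde U^n,\Omega)\le\log N+o(n). \tag{9}
$$
Let $\mu_\Omega$ be the conditional law of $\tilde U^n$ given $\Omega$. Then
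$$
\begin{aligned}
\mathbb E\,D(\mu_\Omega\|P^{\times n})
&=nH(U)-H(\tilde U^n|\Omega)\\
&=nR-I(M_1^B;\tilde U^n|\Omega)\\
&\le nR-(B-1)\log N+o(n)\\
&\le 2nR/B+o(n).
\end{aligned} \tag{10}
$$
The first line holds because every $\tilde U_i$ has law $P$. The second uses $H(\tilde U^n|M_1^B,\Omega)=nH(U|V,W)$: the letters $\tilde U_i$ are conditionally independent, and every $(\tilde V_i,\tilde W_i)$ has law $Q_{VW}$. The third uses (9) and $H(M_1^B|\Omega)=B\log N$. The last uses $(B-1)\log N\ge n(1-1/B)^2R$.

**Encoding the true source.** For each value $\omega$ of $\Omega$, define
$$
\ell_\omega(u^n)=\min_{x^n}\sum_{y^n}T^{\times n}(y^n|x^n)\,\big\|\operatorname{emp}\big(u^n,x^n,y^n,g_\omega(y^n)\big)-Q\big\|, \tag{11}
$$
and let $f_\omega(u^n)$ be a minimizer. The pair $(f_\omega,g_\omega)$ is a deterministic code, so $e_n\le\mathbb E\,\ell_\omega(U^n)$ for every $\omega$.

Changing one letter of $u^n$ changes each distance in (11) by at most $1/n$. It therefore changes $\ell_\omega$ by at most $1/n$. Apply Lemma 2 to $\ell_\omega$ and $\mu_\omega$, and average over $\omega$ using the concavity of the square root:
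$$
e_n\le\mathbb E\,\ell_\Omega(\tilde U^n)+\sqrt{\frac{\mathbb E\,D(\mu_\Omega\|P^{\times n})}{2n}}. \tag{12}
$$
Given $(\Omega,\tilde U^n,\tilde X^n)$, the sequence $\tilde Y^n$ has law $T^{\times n}(\cdot|\tilde X^n)$. Taking $x^n=\tilde X^n$ in (11) thus bounds the first term of (12) by (8). With (10), we obtain $e_{kB}\le\sqrt{R/B}+o(1)$.

For a general length $n$, take $k=\lfloor n/B\rfloor$ and play arbitrary symbols in the remaining positions. This adds at most $B/n$ to the distance. Hence $\limsup_n e_n\le\sqrt{R/B}$ for every $B\ge2$, which proves (1). ∎

**Lemma 1 (Random coding, after Shannon [16]).** *Let $(S,A,Z)$ have law $p$ on a finite set. Let $N=\lceil e^{kr}\rceil$, where $r=0$ or $0<r<I(A;Z|S)$. Draw successively:*

- *a word $\mathbf S$ from $p_S^{\times k}$;*
- *words $\mathbf A(1),\dots,\mathbf A(N)$, independently from $p_{A|S}^{\times k}(\cdot|\mathbf S)$;*
- *an independent uniform index $M\in\{1,\dots,N\}$;*
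- *a word $\mathbf Z$ from $p_{Z|SA}^{\times k}(\cdot|\mathbf S,\mathbf A(M))$.*

*Then some function of $(\mathbf S,\mathbf A(1),\dots,\mathbf A(N),\mathbf Z)$ equals $M$ with probability tending to $1$ as $k\to\infty$.*

*Proof.* If $r=0$, there is only one index. Otherwise fix $t$ with $r<t<I(A;Z|S)$, and say that $m$ passes if
$$
p^{\times k}(\mathbf Z|\mathbf S,\mathbf A(m))>e^{kt}\,p^{\times k}(\mathbf Z|\mathbf S).
$$
Return the first index that passes, or $1$ if none does. By the law of large numbers for the logarithm of the ratio, $M$ passes with probability tending to $1$. Given $(M,\mathbf S,\mathbf Z)$, a word $\mathbf A(m)$ with $m\ne M$ still has law $p_{A|S}^{\times k}(\cdot|\mathbf S)$, so the left side has conditional mean $p^{\times k}(\mathbf Z|\mathbf S)$. By Markov's inequality, some wrong index passes with probability at most $(N-1)e^{-kt}\to0$. ∎

**Lemma 2 (Marton's inequality [15]).** *Suppose that $\ell:\mathcal U^n\to\mathbb R$ changes by at most $1/n$ when one letter changes. For every law $\mu$ on $\mathcal U^n$,*
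$$
\mathbb E_{P^{\times n}}\,\ell\le\mathbb E_\mu\,\ell+\sqrt{D(\mu\|P^{\times n})/(2n)}.
$$

*Proof.* Take independent sequences $\tilde U^n\sim\mu$ and $U^n\sim P^{\times n}$. Put $a_i=\mathbb E\,\ell(\tilde U^i,U_{i+1}^n)$, and let $\mu_i$ be the conditional law of $\tilde U_i$ given $\tilde U^{i-1}$. Given $(\tilde U^{i-1},U_{i+1}^n)$, the expectations $a_{i-1}$ and $a_i$ integrate the same function of the $i$th letter, against $P$ and $\mu_i$ respectively. This function has oscillation at most $1/n$. Summing over $i$ and using the inequalities of Pinsker and Jensen,
$$
a_0-a_n\le\frac1n\sum_{i=1}^n\mathbb E\|\mu_i-P\|\le\sqrt{\frac1{2n}\sum_{i=1}^n\mathbb E\,D(\mu_i\|P)}.
$$
The last sum equals $D(\mu\|P^{\times n})$ by the chain rule. ∎

## Appendix C. Converse proof of Theorem III.1

Keep the codes and the variables (7) of App. A. For every $i$,
$$
H(Y_i|W_i)-H(U_i|W_i)=H(Y^i,U_{i+1}^n)-H(Y^{i-1},U_i^n).
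$$
The sum over $i$ telescopes to $H(Y^n)-nH(U)$. The action $V_J$ is a function of $(J,Y^{J-1})$, and hence of $W$. Therefore
$$
\begin{aligned}
H(Y_J|V_J,W)-H(U_J|V_J,W)&=\tfrac1nH(Y^n)-H(U)\\
&=H(Y_J|J,Y^{J-1})-H(U)\\
&\le H(Y_J|V_J)-H(U).
\end{aligned} \tag{13}
$$
After rearrangement, this is (4) for $\bar Q_n$. The alphabet of $W$ grows with $n$, so the limit is taken together with the cardinality bound.

## Appendix D. Bound on the cardinality for Theorem III.1

This is the usual convexity argument; compare [6, App. A]. Let $d=|\mathcal U\times\mathcal X\times\mathcal V|$. For a law $p(u,x,v)$, let $\psi(p)=H(Y|V)-H(U|V)$, computed under $p(u,x,v)T(y|x)$. The function $\psi$ is continuous, so its graph is a compact subset of an affine space of dimension $d$. Its convex hull $K$ is compact.

Let $p_n$ be the law of $(U_J,X_J,V_J)$ and let $t_n$ be the left side of (13). By App. A, conditioning on $W=w$ leaves the channel equal to $T$. Averaging over $w$ thus shows that $(p_n,t_n)\in K$.

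A subsequence converges to a point $(Q_{UXV},t)\in K$, and (13) gives $t\le H_Q(Y|V)-H(U)$. By Carathéodory's theorem,
$$
(Q_{UXV},t)=\sum_{w=1}^{d+1}\lambda_w\,\big(q_w,\psi(q_w)\big)
$$
for some laws $q_w$ and some probability vector $\lambda$. The distribution $\lambda_wq_w(u,x,v)T(y|x)$ is an extension of $Q$ of the form (3). It satisfies
$$
H(Y|V,W)-H(U|V,W)=t\le H(Y|V)-H(U),
$$
which is (4). This completes the proof of Theorem III.1. ∎

## Appendix E. Proof of Theorem IV.1

A causal decoder is a strictly causal decoder that chooses the map $\sigma_i=g_i(Y^{i-1},\cdot)$ in the finite set $\mathcal V^{\mathcal Y}$, followed by the evaluation $V_i=\sigma_i(Y_i)$.

**Achievability.** Start from (5) and (6). Given $W_2$, draw a random map $\sigma$, conditionally independent of $(U,X,W_1,Y)$, with $\sigma(y)\sim Q(\cdot|y,W_2)$ for each $y$. Then $(U,X,Y,\sigma(Y))$ has law $Q$, and $W=(W_1,W_2)$ satisfies
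$$
I(W;Y|\sigma)\ge I(W_1;Y|W_2,\sigma)=I(W_1;Y|W_2)\ge I(U;W)=I(U;\sigma,W).
$$
By App. B, the law of $(U,X,Y,\sigma)$ is achievable with a strictly causal decoder. The map $(u,x,y,\sigma)\mapsto(u,x,y,\sigma(y))$ does not increase variational distance. Hence $Q$ is achievable with a causal decoder.

**Converse.** Take causal codes achieving $Q$. Along a subsequence, the mean empirical distributions of $(U^n,X^n,Y^n,\sigma^n)$ converge, and under the limit $(U,X,Y,\sigma(Y))$ has law $Q$. App. A, C and D use only such a convergence of means. They provide a finite auxiliary variable $W_1$ for which (5) and (6) hold with $W_2=\sigma$.

**Cardinalities.** The constraint (6) reads $\sum_{w_2}Q(w_2)\gamma(w_2)\ge H(U)$, where
$$
\gamma(w_2)=H(Y|w_2)+\sum_{w_1}Q(w_1|w_2)\big[H(U|w_1,w_2)-H(Y|w_1,w_2)\big].
$$
Apply Carathéodory's theorem to the points $\big(Q_{UXYV|w_2},\gamma(w_2)\big)$. This reweights $W_2$ onto at most $|\mathcal U\times\mathcal X\times\mathcal Y\times\mathcal V|+1$ values, and preserves the target and the constraint.

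For each remaining $w_2$, apply it again to the points $\big(Q_{UX|w_1,w_2},\,H(U|w_1,w_2)-H(Y|w_1,w_2)\big)$. This reweights $Q(w_1|w_2)$ onto at most $|\mathcal U\times\mathcal X|+1$ values, and preserves $Q_{UX|w_2}$ and $\gamma(w_2)$. Relabel these values in a common alphabet of that size, separately for each $w_2$.

The kernels $T(y|x)$ and $Q(v|y,w_2)$ are unchanged throughout. The marginal is therefore still $Q$, and (5) and (6) still hold. ∎
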